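\documentclass{article}
\usepackage{amssymb, amsmath, amsthm, enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\reals}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Falg}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gh}{\widehat\gamma}
\newcommand{\gb}{\bar\gamma}
\newcommand{\dd}{\mathrm{d}}

\title{Self-tuning of adaptive maximum likelihood designs\\ in misspecified binary regression with covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A natural way to run a sensitivity test or a dose-finding trial is to refit a logit or probit regression after every observation, and to test the next unit at its fitted $q$-quantile. The Fisher information per observation then has a singular limit, so the usual theory for adaptive designs does not apply. We give a large-sample theory for this design when the units carry covariates, and we allow every part of the fitted model to be wrong. We assume bounded i.i.d.\ covariates, a smooth response probability that increases strictly with the stimulus, a suitable pilot sample, and a known compact convex set with the target coefficient in its interior. The slope is only restricted to be non-negative, and there is no forced exploration. We prove that the estimator converges to the population quantile regression coefficient at rate $\sqrt n$, with a normal limit. The reason is that the fitted slope converges to an explicit value, which always lies in the range where the corresponding Robbins--Monro recursion attains this rate. For the median, and whenever the true quantile is linear in the covariates, this value gives exactly the D-optimal scalar gain. In these cases Fieller and delta method intervals understate the variance by a factor of at most the dimension of the covariate. In all cases, a one-step correction gives asymptotically exact intervals and the precision of quantile regression on fully observed thresholds.
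\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that units arrive one at a time, and that unit $i$ has covariates $W_i\in\reals^d$. The experimenter applies a stimulus $X_i$ and records whether the unit responds ($Y_i=1$) or not ($Y_i=0$). The stimulus may be a drop height and the covariates the lot and temperature of an explosive, or they may be a dose and the characteristics of a patient. The aim is to find, as a function of the covariates, the stimulus at which the response probability is $q$. To this end one fits the model
\begin{equation}\label{eq:model}
\prob(Y_i=1\mid X_i,W_i)=G\big(b\,(X_i-\gamma^\top W_i)\big),
\end{equation}
where $G$ is a logistic or normal distribution function, standardised so that $G(0)=q$ and $G'(0)=1$. If $(\gh_n,b_n)$ is the maximum likelihood estimate from the first $n$ trials, the next unit is tested at
\begin{equation}\label{eq:design}
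X_{n+1}=\gh_n^\top W_{n+1}.
\end{equation}
We call this the \emph{maximum likelihood design}. Without covariates it goes back to \citet{wu1985}, and the same principle underlies the likelihood version of the continual reassessment method \citep{oquigley1996}.

\citet{christensen2023} develop local asymptotic normality for adaptive designs through summable differentiability in quadratic mean. Their central limit theorem assumes a correct model, and that the information per observation converges to an invertible matrix. The second assumption fails as soon as the design \eqref{eq:design} succeeds, for then $X_i$ is asymptotically a linear function of $W_i$. The limit is also singular for the Robbins--Monro design, which they obtain by letting the Bruceton step size shrink. Thus the designs that home in on a quantile need a different theory.

The poorly determined parameter is the slope, and it cannot be ignored. Near its limit, \eqref{eq:design} behaves like a recursion of the type of \citet{robbins1951} with gain $1/b_n$. Such a recursion converges at rate $\sqrt n$ only if $b<2\lambda_1$, where $\lambda_1$ is the slope of the true response in its flattest direction. When units differ in the steepness of their response, \eqref{eq:model} is wrong and there is no true $b$. One would then expect $b_n$ to estimate some average slope, and an average can exceed $2\lambda_1$ by any factor.

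There is a sizeable literature on related questions. \citet{ying1997} prove consistency and asymptotic normality of Wu's recursions for location models, use truncation to obtain convergence under a wrong model, and give some results for location-scale models; see also \citet{chang2009}. \citet{lai1979,lai1981} analyse stochastic approximation with truncated slope estimates, and \citet{lairobbins1982} show that a clipped least squares version of \eqref{eq:design} can converge to the wrong point. Positive results for greedy rules with covariates, such as those of \citet{bastani2021}, rest on information that grows linearly in all directions. Here the information about the slope grows like $\log n$, which just fails the consistency condition of \citet{laiwei1982}. The closest work is that of \citet{liu2026} on least squares self-tuning regulation of a linear plant. There an energy identity yields a logarithmic lower bound on the information, and from it consistency of the unknown input gain. Our lower bound is a likelihood counterpart of that idea. The further difficulties in our setting are that the curvature of a binary likelihood may degenerate, and that the slope has no true value to converge to.

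We assume that the covariates are bounded and i.i.d., that the true response probability is smooth and strictly increasing in the stimulus, and that a suitable pilot sample is available. The likelihood is maximised over all $b\ge0$ and over $\gamma$ in a compact convex set with the target $\gamma_0$ in its interior. We do not assume that the link, the common slope or the linear form of the quantile is correct. Our main result, Theorem~\ref{thm:main}, is that $b_n$ converges almost surely to an explicit number $b_*\in[\lambda_1,2\lambda_1)$, and that $\sqrt n(\gh_n-\gamma_0)$ is asymptotically normal. So the design always finds a gain that preserves the parametric rate. If $q=1/2$, or if the true quantile is linear, then $b_*$ solves
\begin{equation}\label{eq:balance}
\sum_{j=1}^d\frac{b}{2\lambda_j-b}=d,
\end{equation}
where $\lambda_1\le\dots\le\lambda_d$ are the principal slopes of the true response. This is precisely the equation for the scalar gain that minimises the determinant of the limiting covariance of the Robbins--Monro recursion. In these cases, maximising a wrong likelihood solves an optimal design problem.

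Section~\ref{sec:theory} develops this theory. In Section~\ref{sec:intervals} we find the limiting coverage of Fieller and delta method intervals in the two cases just named, and construct intervals that remain exact when the model is wrong. Section~\ref{sec:illustration} illustrates the results for several materials fitted with a common slope. The longer proofs are collected in the Appendix.

\section{Large-sample theory for the maximum likelihood design}\label{sec:theory}

\subsection{The design and its self-tuned slope}

Fix $q\in(0,1)$ and put $\sigma^2=q(1-q)$. The link $G\colon\reals\to(0,1)$ may be any three times continuously differentiable distribution function with $G(0)=q$ and $G'(0)=1$, such that $\log G$ and $\log(1-G)$ have bounded and strictly negative second derivatives. Logit and probit both qualify. Define
\[
g_y(t)=\sigma^2\Big\{y\log\frac{G(t)}{q}+(1-y)\log\frac{1-G(t)}{1-q}\Big\},\qquad y\in\{0,1\}.
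\]
Throughout, $c$ and $C$ are positive constants that may change from line to line, and $|\cdot|$ is the Euclidean norm. We have $g_y(0)=0$, $g_y'(0)=y-q$ and
\begin{equation}\label{eq:g}
(y-q)t-Ct^2\le g_y(t)\le\min\{C,(y-q)t\}.
\end{equation}
The curvature at zero is $\omega(y)=-g_y''(0)=1-\kappa(y-q)>0$, where $\kappa=G''(0)-(1-2q)/\sigma^2$.

Let $\Gamma\subset\reals^d$ be compact and convex. Write $Z_i=(W_i^\top,X_i)^\top$ and $\theta=(a^\top,b)^\top$ with $a=-b\gamma$. The parameter space of \eqref{eq:model} is then the closed convex cone $\Theta=\{(-b\gamma,b)\colon b\ge0,\ \gamma\in\Gamma\}$. Up to scale and an additive constant, the log-likelihood is
\[
\ell_n(\theta)=\sum_{i=1}^n g_{Y_i}(\theta^\top Z_i).
\]
Let $\theta_n=(a_n,b_n)$ maximise $\ell_n$ over $\Theta$, and put $\gh_n=-a_n/b_n$. The first $m$ trials form a pilot sample, which we treat as fixed, and \eqref{eq:design} is used for $n\ge m$. Let $\Falg_n$ be generated by the first $n$ trials. The following conditions are in force in the rest of the paper.

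\begin{enumerate}[label=(\Alph*)]
\item For $i>m$, the covariate $W_i$ is independent of $\Falg_{i-1}$ and distributed as $W$, where $W$ lies in a compact set $\mathcal W$ and $\Sigma=\E\,WW^\top$ is invertible.
\item For $i>m$ we have $\prob(Y_i=1\mid\Falg_{i-1},W_i)=F(X_i\mid W_i)$. Here $F\colon\reals\times\mathcal W\to(0,1)$ is continuous, and $f=\partial F/\partial x$ is continuous and strictly positive.
\item The function $\mu(\gamma)=\E\,W\{F(\gamma^\top W\mid W)-q\}$ has a zero $\gamma_0$ in the interior of $\Gamma$.
\item The vectors $Z_1,\dots,Z_m$ span $\reals^{d+1}$; for every $\gamma\in\Gamma$ there is an $i\le m$ with $(2Y_i-1)(X_i-\gamma^\top W_i)<0$; and $b_m>0$.
\end{enumerate}

On $\Gamma$ the derivative of $\mu$ lies between $c\Sigma$ and $C\Sigma$. Hence $\gamma_0$ is unique, $\mu$ is Lipschitz, and
\begin{equation}\label{eq:monotone}
(\gamma-\gamma')^\top\{\mu(\gamma)-\mu(\gamma')\}\ge c|\gamma-\gamma'|^2,\qquad \gamma,\gamma'\in\Gamma .
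\end{equation}
If $F(\cdot\mid w)$ is the distribution function of a latent threshold, then $\gamma_0$ is the population coefficient in the quantile regression of that threshold on $W$ \citep{koenker1978,angrist2006}.

Condition (D) is easily arranged. Choose the pilot stimuli from $\pm x_0$ by a fair coin, where $x_0>\max_{\Gamma\times\mathcal W}|\gamma^\top w|$. The $Z_i$ eventually span, and one non-response at $x_0$ gives the second requirement. The third holds eventually because $\E\,(X-\gamma_0^\top W)(Y-q)>0$ for this pilot. One may therefore stop the pilot when (D) holds, and condition on it.

With $Y$ denoting a response to the stimulus $\gamma_0^\top W$, define the positive definite matrices
\[
A=\E\,f(\gamma_0^\top W\mid W)WW^\top,\qquad J=\E\,\omega(Y)WW^\top,\qquad K=\E\,(Y-q)^2WW^\top,
\]
and let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $J^{-1}A$. For $0<b<2\lambda_1$, let $\Omega(b)$ be the solution of
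\begin{equation}\label{eq:lyapunov}
b\,(A\Omega J+J\Omega A-bJ\Omega J)=K .
\end{equation}
This is the limiting covariance of the Robbins--Monro recursion that moves the coefficient by $-(nb)^{-1}J^{-1}W_n(Y_n-q)$ after trial $n$ \citep{sacks1958,fabian1968}. We use that fact only to interpret the results.

\begin{definition}\label{def:bstar}
The \emph{self-tuned slope} $b_*$ is the solution in $(0,2\lambda_1)$ of
\begin{equation}\label{eq:bstar}
b\,\tr\{(2A-bJ)^{-1}K\}=\tr(J^{-1}K).
\end{equation}
The problem is \emph{balanced} if $J=\Sigma$ and $K=\sigma^2\Sigma$.
\end{definition}

The left side of \eqref{eq:bstar} increases strictly from $0$ to $\infty$, and at $b=\lambda_1$ it is at most the right side. So $b_*$ is unique and $\lambda_1\le b_*<2\lambda_1$. The problem is balanced if the true quantile is linear, that is, if $F(\gamma_0^\top w\mid w)=q$ for all $w$. It is also balanced for every $F$ if $q=1/2$ and the link is logit or probit, since then $\kappa=0$ and $(Y-q)^2=\sigma^2$.

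The design is equivariant under the shift $X_i\mapsto X_i-\gamma_0^\top W_i$ and under invertible linear maps of $W_i$. The theorems below are stated in the original coordinates. In all lemmas, propositions and proofs we assume, without loss of generality, that
\[
\gamma_0=0,\qquad J=I,\qquad A=\mathrm{diag}(\lambda_1,\dots,\lambda_d).
\]
Then $\Omega(b)_{jl}=K_{jl}/\{b(\lambda_j+\lambda_l-b)\}$. Equivalently, $\Omega(b)=b^{-2}\int_0^1t^{A/b-I}Kt^{A/b-I}\,\dd t$, which is positive definite.

\subsection{Information about the slope}

Let $\gamma_i=\gh_{\max(i-1,m)}$, so that $X_i=\gamma_i^\top W_i$ for $i>m$ and $\gamma_{n+1}=\gh_n$. Put $R_i=Y_i-q$ and
\begin{gather*}
U_n=\sum_{i\le n}R_iW_i,\qquad P_n=\sum_{i\le n}\gamma_i=n\gb_n,\qquad V_n=\sum_{i\le n}|\gamma_i|^2,\\
S_n=\sum_{i\le n}(\gamma_i-\gb_n)(\gamma_i-\gb_n)^\top,\qquad s_n=\tr S_n,\qquad T_n=\sum_{i\le n}R_iW_i(\gamma_i-\gb_n)^\top .
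\end{gather*}
The scatter $s_n$ measures the information about the slope. Recall that
\begin{equation}\label{eq:update}
S_{n+1}-S_n=\tfrac{n}{n+1}(\gamma_{n+1}-\gb_n)(\gamma_{n+1}-\gb_n)^\top .
\end{equation}
For $i>m$ the vectors $e_i=R_iW_i-\mu(\gamma_i)$ are bounded martingale differences, and we write $M_n=\sum_{i\le n}e_i$.

The symbols $O$, $o$ and $\asymp$ are meant almost surely, with constants that may depend on the sample path. We use two standard facts without further comment \citep{hall1980}. A square integrable martingale converges where its predictable variation stays bounded, and is of smaller order than that variation elsewhere. A martingale with bounded increments is $O(\sqrt{n\log\log n})$.

The key quantity is $Q_n=\ell_n(\theta_n)$, the scaled log-likelihood ratio against a constant response probability $q$. The design rule says that $\theta_n^\top Z_{n+1}=0$, and this makes $Q_n$ monotone. The same orthogonality was exploited for self-tuning regulators by \citet{becker1985}.

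\begin{lemma}\label{lem:basic}
We have $\ell_m(\theta)\le C-cb$ on $\Theta$. For every $n\ge m$, the estimate $\theta_n$ exists and is unique, and
\[
c/n\le b_n\le Cn,\qquad 0\le Q_{n+1}-Q_n\le C,\qquad \sum_{i\le n}\min\{1,(\theta_n^\top Z_i)^2\}\le CQ_n .
\]
\end{lemma}

\begin{proof}
By (D) and compactness of $\Gamma$, each $\theta\in\Theta$ has $(2Y_i-1)\theta^\top Z_i\le-cb$ for some $i\le m$. With \eqref{eq:g} this gives the first claim, and $\ell_n(\theta)\le Cn-cb$. As $\ell_n$ is strictly concave and $\ell_n(0)=0$, there is a unique maximiser, and $b_n\le Cn$. Since $b_m>0$, we have $Q_m>0$.

If $Q_n>0$, then $b_n>0$, the next stimulus is well defined, and $Q_{n+1}\ge\ell_{n+1}(\theta_n)=Q_n$. By \eqref{eq:g} we also have $Q_{n+1}\le Q_n+C$ and $Q_m\le Q_n\le Cnb_n$. Finally, write $\eta_i=\theta_n^\top Z_i$. Optimality along the ray through $\theta_n$ gives $\sum_i\eta_ig_{Y_i}'(\eta_i)=0$, so
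\[
Q_n=\sum_{i\le n}\{g_{Y_i}(\eta_i)-\eta_ig'_{Y_i}(\eta_i)\}=-\sum_{i\le n}\int_0^{\eta_i}t\,g''_{Y_i}(t)\,\dd t\ge c\sum_{i\le n}\min(1,\eta_i^2).\qedhere
\]
\end{proof}

In least squares, the increments of $Q_n$ are controlled by leverages, whose sum is a log-determinant \citep{laiwei1982}. Here an observation supplies appreciable curvature only if it lies within a distance of order $1/b_n$ from the fitted quantile, and $b_n$ could be of order $n$. The next lemma is deterministic. It shows that we do not need to bound the slope, as long as the fitted linear predictors stay bounded at one common coefficient $v$.

\begin{lemma}\label{lem:shell}
Let $m\le N<n$, $r\ge2$, $L\ge1$ and $|v|\le L$. Suppose that $r\,b_k|\gh_k-v|\le L$ for $N\le k<n$. Then
\[
Q_n-Q_N\le C_L\log n\,\Big(1+\frac{\log n}{\log r}\Big),
\]
where $C_L$ does not depend on $N$, $n$, $r$ or $v$.
\end{lemma}

We apply this lemma first with $v$ a median of the past coefficients, and then with $v=0$. Together with a mixture supermartingale in the manner of \citet{robbins1970}, it gives the exact order of the information.

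\begin{proposition}\label{prop:order}
We have $Q_n\asymp V_n\asymp s_n\asymp\log n$. Moreover, $b_n=O(\log n)$ and $|a_n|=O(n^{-1/2}\log^{5/2}n)$.
\end{proposition}

Logarithmic information is enough to make the likelihood asymptotically quadratic. This reduces the design to three relations.

\begin{proposition}\label{prop:local}
We have $\gh_n=O(n^{-2/5})$ and $T_n=AS_n+o(\log n)$. Furthermore,
\begin{align}
b_n&=\tr(AS_n)/s_n+o(1),\label{eq:slope}\\
nb_n(\gb_n-\gamma_{n+1})&=U_n+O(\log n),\label{eq:intercept}\\
|U_n|^2/n+b_n^2s_n&=\{\tr K+o(1)\}\log n.\label{eq:energy}
\end{align}
\end{proposition}

The last three results are proved in the Appendix. By \eqref{eq:slope}, the fitted slope is indeed an average of the $\lambda_j$. The weights, however, are the amounts by which the design has wandered in the different directions. If $b_n$ is too large, the design converges slowly in the flattest direction, and that direction gains weight. This feedback is the source of the self-tuning.

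\subsection{From information to asymptotic normality}

To quantify the feedback, put $\zeta_n=\zeta_n(b)=bP_n-U_n$ for a fixed $b>0$. From \eqref{eq:intercept} and $\mu(\gamma)=A\gamma+o(|\gamma|)$ we obtain
\begin{equation}\label{eq:zeta}
\begin{split}
\zeta_n/n&=b\gamma_{n+1}+(b-b_n)(\gb_n-\gamma_{n+1})+O(n^{-1}\log n),\\
\zeta_{n+1}-\zeta_n&=(bI-A)\gamma_{n+1}-e_{n+1}+o(|\gamma_{n+1}|).
\end{split}
\end{equation}
Write $\mathcal L_b(S)=b(AS+SA-bS)$, so that $\mathcal L_b(\Omega(b))=K$.

\begin{lemma}\label{lem:window}
We have $\sum_{k\le n}(|P_k|^2+|U_k|^2)/k^2=O(\log n)$. Uniformly in $m\le N<n$ and in $b$ from a bounded set,
\begin{align*}
\mathcal L_b\Big(\sum_{N<i\le n}\gamma_i\gamma_i^\top\Big)={}&K\log\frac nN+\frac{\zeta_N\zeta_N^\top}{N}-\frac{\zeta_n\zeta_n^\top}{n}+o(\log n)\\
&+O\Big(\sum_{k=N}^{n-1}|b_k-b|\,(V_{k+1}-V_k+s_{k+1}-s_k)\Big).
\end{align*}
\end{lemma}

The lemma does not presuppose that $b<2\lambda_1$. It can therefore be used to drive the slope out of the range where the recursion is slow. The Appendix proves the lemma and the following consequence.

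\begin{proposition}\label{prop:tuning}
We have $b_n\to b_*$. There are random variables $B_n\ge\sqrt n$ with $B_n=O(\sqrt{n\log\log n})$ and $\E\,B_n\le C\sqrt n$ such that
\[
\sum_{i\le n}|\gamma_i|+|U_n|+n|\gh_n|=O(B_n).
\]
\end{proposition}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Under conditions {\rm(A)--(D)}, the maximum likelihood design has the following properties.
\begin{enumerate}[label={\rm(\roman*)}]
\item Almost surely, $\gh_n\to\gamma_0$ and $b_n\to b_*$.
\item $\sqrt n(\gh_n-\gamma_0)$ converges in distribution to $\mathrm N(0,\Omega(b_*))$.
\item Almost surely, $S_n/\log n\to\Omega(b_*)$ and $\sum_{i\le n}(X_i-\gamma_0^\top W_i)^2/\log n\to\tr\{\Sigma\,\Omega(b_*)\}$.
\item If the problem is balanced, then $\Omega(b)=\sigma^2\{b(2A-b\Sigma)\}^{-1}$, and $b_*$ is the unique minimiser of $\det\Omega(b)$ over $0<b<2\lambda_1$. It solves \eqref{eq:balance}, and the last limit in {\rm(iii)} equals $\sigma^2d/b_*^2$.
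\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is contained in Propositions~\ref{prop:local} and~\ref{prop:tuning}.

For (ii), take $b=b_*$ in \eqref{eq:zeta} and put $\nu_j=1-\lambda_j/b_*<1/2$. Proposition~\ref{prop:tuning} gives $\zeta_n=nb_*\gh_n+o(B_n)$, and so, coordinate by coordinate,
\[
\zeta_{n+1,j}=(1+1/n)^{\nu_j}\zeta_{n,j}-e_{n+1,j}+o(B_n/n).
\]
Divide by $(n+1)^{\nu_j}$ and sum. Since $\sum_{k\le n}k^{-1-\nu_j}B_k$ has mean at most $Cn^{1/2-\nu_j}$, the remainders add up to $o_p(n^{1/2-\nu_j})$. Hence
\[
\sqrt n\,\gh_{n,j}=-\frac1{b_*\sqrt n}\sum_{m<k\le n}(k/n)^{-\nu_j}e_{k,j}+o_p(1).
\]
The normalised summands tend to zero uniformly, and $\E[e_ke_k^\top\mid\Falg_{k-1}]\to K$. By the martingale central limit theorem \citep[Corollary~3.1]{hall1980}, the limit is normal with covariances $K_{jl}/\{b_*^2(1-\nu_j-\nu_l)\}=\Omega(b_*)_{jl}$.

For (iii), apply Lemma~\ref{lem:window} with $b=b_*$ and $N=m$. By Propositions~\ref{prop:order} and~\ref{prop:tuning}, the right side is $K\log n+o(\log n)$. As $\mathcal L_{b_*}$ is invertible, $\sum_{i\le n}\gamma_i\gamma_i^\top/\log n\to\Omega(b_*)$. It remains to note that $n|\gb_n|^2=O(\log\log n)$, and that $\sum_{m<i\le n}(X_i^2-\gamma_i^\top\Sigma\gamma_i)$ is a martingale with variation $O(\log n)$.

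In (iv) we have $\Sigma=I$ and $K=\sigma^2I$, so $\Omega(b)$ is diagonal with entries $\sigma^2/\{b(2\lambda_j-b)\}$. Thus $\log\det\Omega(b)$ is strictly convex, with derivative $\sum_j(2\lambda_j-b)^{-1}-d/b$. This vanishes exactly when \eqref{eq:balance} holds, and \eqref{eq:balance} is \eqref{eq:bstar} in the balanced case. It also gives $\tr\Omega(b_*)=\sigma^2d/b_*^2$.
\end{proof}

\section{Confidence intervals}\label{sec:intervals}

\subsection{Fieller's theorem and the delta method}

Let $\widehat I_n=-\sigma^{-2}\nabla^2\ell_n(\theta_n)$ be the observed information, and put $\mathrm{se}_n(w,x)^2=(w^\top,x)\,\widehat I_n^{-1}(w^\top,x)^\top$. The fitted $p$-quantile at the covariate value $w$ is $\widehat x_p=\gh_n^\top w+G^{-1}(p)/b_n$. Fieller's confidence set with critical value $z>0$ is
\[
\{x\colon b_n|x-\widehat x_p|\le z\,\mathrm{se}_n(w,x)\},
\]
and the delta method interval has $\mathrm{se}_n(w,\widehat x_p)$ in place of $\mathrm{se}_n(w,x)$. We write $\Phi$ for the standard normal distribution function.

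\begin{theorem}\label{thm:fieller}
Assume {\rm(A)--(D)}, and let $w\ne0$.
\begin{enumerate}[label={\rm(\roman*)}]
\item If the problem is balanced and $p=q$, both sets cover $\gamma_0^\top w$ with probability tending to $2\Phi(z/\sqrt{v(w)})-1$, where
\[
v(w)=\frac{b_*\,w^\top(2A-b_*\Sigma)^{-1}w}{w^\top\Sigma^{-1}w}\le d .
\]
If in addition $f(\gamma_0^\top W\mid W)$ is constant, then $v(w)=1$.
\item If the model \eqref{eq:model} is correct, with slope $b_0>0$, then $\sqrt n(\gh_n-\gamma_0)$ and $\sqrt{d\log n}\,(b_n/b_0-1)$ converge jointly to independent $\mathrm N(0,\sigma^2b_0^{-2}\Sigma^{-1})$ and $\mathrm N(0,1)$ variables. For every $p\in(0,1)$, both sets cover the true $p$-quantile with probability tending to $2\Phi(z)-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $n|\gb_n|^2=o(s_n)$, the Hessian estimate \eqref{eq:hessian} in the Appendix simplifies to
\begin{equation}\label{eq:diag}
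-\delta^\top\nabla^2\ell_n(\theta)\delta=\{1+o(1)\}(n|\delta_a|^2+s_n\delta_b^2),\qquad\delta=(\delta_a,\delta_b),
\end{equation}
uniformly in $\delta$ and over $|a|\le n^{-1/3}$, $0\le b\le\log^2n$. Therefore $\mathrm{se}_n(w,x)^2\sim\sigma^2(|w|^2/n+x^2/s_n)$ uniformly in $x$.

In (i) the target is $x=0$ and $\widehat x_q=O_p(n^{-1/2})$, so both standard errors are $\sigma|w|n^{-1/2}\{1+o_p(1)\}$. By Theorem~\ref{thm:main}, $\sqrt n\,b_n\gh_n^\top w/(\sigma|w|)$ is asymptotically normal with variance $v(w)=\sum_jr_jw_j^2/|w|^2$, where $r_j=b_*/(2\lambda_j-b_*)$. The $r_j$ are positive and sum to $d$, so $v(w)\le d$. If $f(\gamma_0^\top W\mid W)$ is constant, the $r_j$ are all equal, and hence equal to one.

In (ii) the problem is balanced and every $\lambda_j$ equals $b_0$. Thus $b_*=b_0$ and $s_n\sim s_n^0=\sigma^2b_0^{-2}d\log n$. Apart from the pilot terms, the score $\nabla\ell_n(0,b_0)=\sum_ig'_{Y_i}(b_0X_i)Z_i$ is a martingale with bounded increments. Divide its first $d$ coordinates by $\sqrt n$ and the last by $\sqrt{s_n^0}$. The predictable covariance then tends to $\sigma^2I$, the cross term being $O(B_n/\sqrt{n\log n})$. A Taylor expansion of the equation $\nabla\ell_n(\theta_n)=0$, together with \eqref{eq:diag} and the martingale central limit theorem, shows that $(\sqrt n\,a_n,\sqrt{s_n^0}\,(b_n-b_0))$ converges to $\mathrm N(0,\sigma^2I)$. This proves the joint limit. The case $p=q$ is covered by (i). For $p\ne q$, the true quantile $x_p=G^{-1}(p)/b_0$ is nonzero, $\widehat x_p\to x_p$, and $b_n(x_p-\widehat x_p)=a_n^\top w+(b_n-b_0)x_p$. After division by either standard error, this is asymptotically standard normal.
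\end{proof}

The numbers $r_j$ in the proof are the ratios of the true to the reported variance in the $d$ principal directions. Under a fixed design and a wrong model, there is no reason for such ratios to be near one. In a balanced problem, the maximum likelihood design makes their average exactly one. In particular, multiplying the critical value by $\sqrt d$ gives at least the nominal limiting coverage for every $F$.

\subsection{Intervals that do not rely on the model}

Exact coverage in general requires an estimate of $A$. The fluctuations of the design supply one, by regression of $R_iW_i$ on $\gamma_i$. Define
\[
\widehat A_n=T_nS_n^{-1},\qquad\widehat K_n=\frac1n\sum_{i\le n}R_i^2W_iW_i^\top,\qquad\widetilde\gamma_n=\gb_n-\widehat A_n^{-1}U_n/n .
\]

\begin{theorem}\label{thm:robust}
Under {\rm(A)--(D)}, almost surely these quantities are well defined for large $n$, and $\widehat A_n\to A$ and $\widehat K_n\to K$. Moreover, $\sqrt n(\widetilde\gamma_n-\gamma_0)$ converges in distribution to $\mathrm N(0,A^{-1}KA^{-1})$. Consequently, for $w\neq0$, the interval
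\[
\widetilde\gamma_n^\top w\pm z\big\{w^\top\widehat A_n^{-1}\widehat K_n(\widehat A_n^{-1})^\top w/n\big\}^{1/2}
\]
covers $\gamma_0^\top w$ with probability tending to $2\Phi(z)-1$.
\end{theorem}

\begin{proof}
We know that $T_n=AS_n+o(\log n)$ and that $S_n/\log n$ has an invertible limit. So $\widehat A_n\to A$. The terms of $\widehat K_n$ are bounded and their conditional means tend to $K$, so $\widehat K_n\to K$. By Proposition~\ref{prop:tuning}, $P_n$ and $U_n$ are $O_p(\sqrt n)$, and $U_n=AP_n+M_n+o(B_n)$. Hence $\sqrt n\,\widetilde\gamma_n=-A^{-1}M_n/\sqrt n+o_p(1)$, and $M_n/\sqrt n$ converges to $\mathrm N(0,K)$.
\end{proof}

The matrix $A^{-1}KA^{-1}$ is the limiting covariance of ordinary quantile regression when all $n$ thresholds are observed exactly \citep{angrist2006}. Stochastic approximation can also reach it, by averaging longer steps \citep{polyak1992} or by adding designed perturbations \citep{wei1987}. Theorem~\ref{thm:robust} shows that the data from the plain design \eqref{eq:design} already suffice, with no step size or bandwidth to choose, and with a total squared deviation from the target of order $\log n$.

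\section{Illustration: Several materials with a common slope}\label{sec:illustration}

Suppose that each unit is drawn at random from one of $d$ materials, and let $W_i$ be the vector of indicators. Then \eqref{eq:model} gives each material its own quantile, and all of them a common slope. The true quantile is trivially linear in $W_i$, so the problem is balanced. The $\lambda_j$ are the densities $f_1\le\dots\le f_d$ of the $d$ sensitivity distributions at their $q$-quantiles. The frequencies of the materials do not enter \eqref{eq:balance}. A material that is rarely tested thus has as much influence on the limiting slope as a common one.

For $d=2$, equation \eqref{eq:balance} gives
\[
b_*=\tfrac14\Big\{3(f_1+f_2)-\sqrt{9(f_1+f_2)^2-32f_1f_2}\Big\}.
\]
Take $f_1=1$ and $f_2=5$. A Robbins--Monro recursion tuned to the average density $3$ would converge only at rate $n^{1/3}$ for the first material. The maximum likelihood design settles at $b_*=(9-\sqrt{41})/2\approx1.30$, and attains rate $\sqrt n$ for both. The variance ratios are $r_1\approx1.85$ and $r_2\approx0.15$. A nominal 95\% Fieller interval for the first material therefore has limiting coverage of about 85\%, whereas the interval of Theorem~\ref{thm:robust} is asymptotically exact.

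For general $d$, keep $f_1$ fixed and let the other densities grow. Since $b_*<2f_1$, we get $r_j\to0$ for $j\ge2$, and so $r_1\to d$. The bound in Theorem~\ref{thm:fieller}(i) is therefore sharp.

Our proofs use compactness of $\Gamma$ to keep the stimuli bounded and the response probabilities away from zero and one. We do not know whether Theorem~\ref{thm:main} holds for $\Gamma=\reals^d$ when $d\ge2$. Note also that the slope adjusts on a logarithmic time scale, so its starting value may matter in samples of moderate size.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:shell}}

\begin{proof}
Constants in this proof may depend on $L$. Sort the indices $N\le k<n$ into classes. One class has $|\gh_k-v|\le1/n$, and for each $l\ge0$ there is a class with $r^l/n<|\gh_k-v|\le r^{l+1}/n$. At most $C(1+\log n/\log r)$ classes are nonempty. It suffices to show that the increments $Q_{k+1}-Q_k$ add up to at most $C\log n$ in each class.

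If $j<k$ belong to the same class, then
\[
|\theta_k^\top Z_{j+1}|=b_k\,|(\gh_j-\gh_k)^\top W_{j+1}|\le C .
\]
For the first class this follows from $b_k\le Cn$, and for the others from $|\gh_j-\gh_k|\le(1+r)|\gh_k-v|$.

Let $\phi(t)=\min(t^2,|t|)$. The difference $g_y(\eta+t)-g_y(\eta)-g_y'(\eta)t$ is never positive, and it is at most $-c\phi(t)$ when $|\eta|\le C$. Put $\delta=\theta_{k+1}-\theta_k$ and $t_k=\sum_j\phi(\delta^\top Z_{j+1})$, where $j$ runs over the earlier members of the class of $k$. Optimality of $\theta_k$ in the convex set $\Theta$ gives $\delta^\top\nabla\ell_k(\theta_k)\le0$. Therefore
\[
Q_{k+1}-Q_k=g_{Y_{k+1}}(\delta^\top Z_{k+1})+\ell_k(\theta_{k+1})-\ell_k(\theta_k)\le|\delta^\top Z_{k+1}|-ct_k .
\]
With the same range of $j$, let $H_k=n^{-3}I+\sum_jZ_{j+1}Z_{j+1}^\top$ and $h_k=Z_{k+1}^\top H_k^{-1}Z_{k+1}$. Since $|\delta|\le Cn$, we have $\delta^\top H_k\delta\le C/n+t_k+t_k^2$. The Cauchy--Schwarz inequality yields
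\[
|\delta^\top Z_{k+1}|\le\sqrt{h_k}\,\big(Cn^{-1/2}+\sqrt{t_k}+t_k\big).
\]
If $h_k$ is below a small constant, it follows that $Q_{k+1}-Q_k\le C(h_k+1/n)$. Otherwise we use $Q_{k+1}-Q_k\le C$. In both cases $Q_{k+1}-Q_k\le C\log(1+h_k)+C/n$. Finally, $1+h_k=\det(H_k+Z_{k+1}Z_{k+1}^\top)/\det H_k$, so the logarithms telescope over the class. Their sum is at most $C\log n$, because the $Z_i$ are bounded.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:order}}

\begin{proof}
By (A), $\prob(|v^\top W|\ge c|v|)\ge c$ for every $v$. By (B), the response probabilities are bounded away from zero and one. So there is a $c_0\in(0,1)$ such that, for $i>m$ and all $v\in\reals^d$,
\begin{equation}\label{eq:wrongside}
\prob\{(2Y_i-1)v^\top W_i\le-c_0|v|\mid\Falg_{i-1}\}\ge c_0 .
\end{equation}
Note that $\theta^\top Z_i=(a+b\gamma_i)^\top W_i$ for $i>m$, where $a+b\gamma_i$ is $\Falg_{i-1}$-measurable for fixed $\theta$.

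\medskip\noindent\emph{Step 1: $Q_n=O(\log^3n)$.}
Fix a large $L$. For $\theta\in\mathbb Z^{d+1}$, let $N_n(\theta)$ count the $i\in(m,n]$ with $|a+b\gamma_i|>L$, and let $N_n'(\theta)$ count those with $(2Y_i-1)\theta^\top Z_i\le-c_0L$. By \eqref{eq:wrongside} and Azuma's inequality,
\[
N_n'(\theta)\ge c_0\{N_n(\theta)-n/16\}
\]
except with probability $e^{-cn}$. By the Borel--Cantelli lemma, this holds for all large $n$ simultaneously for the $O(n^{d+1})$ lattice points with $|\theta|\le Cn$.

Take the lattice point $\theta$ nearest to $\theta_n$. The rounding changes $a+b\gamma_i$ and $\theta^\top Z_i$ by at most $C$. If $N_n(\theta)>n/8$, then by \eqref{eq:g} at least $c_0n/16$ terms of $Q_n$ are below $-c(c_0L-C)$, and the other terms are below $C$. For $L$ large this contradicts $Q_n>0$. Thus, for all large $n$,
\[
b_n|\gamma_i-\gh_n|=|a_n+b_n\gamma_i|\le L+C\quad\text{for all but at most $n/8$ indices $i\in(m,n]$.}
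\]
Let $v$ be a coordinatewise median of $\gamma_{m+1},\dots,\gamma_n$. For $n$ large and $n\le k<2n$, more than half of these vectors satisfy $b_k|\gamma_i-\gh_k|\le L+C$. Hence $b_k|v-\gh_k|\le\sqrt d\,(L+C)$. Lemma~\ref{lem:shell} with $r=2$ gives $Q_{2n}-Q_n\le C\log^2n$, and the claim follows by summing over dyadic blocks.

\medskip\noindent\emph{Step 2: $V_n+\log n=O(Q_n)$.}
By \eqref{eq:monotone},
\begin{equation}\label{eq:signal}
\sum_{i\le n}R_iX_i=\sum_{m<i\le n}\gamma_i^\top\{\mu(\gamma_i)+e_i\}+O(1)\ge cV_n-O(1).
\end{equation}
Also $\sum_{i\le n}X_i^2\le C(1+V_n)$. For a small fixed $b>0$, \eqref{eq:g} therefore gives $Q_n\ge\ell_n(0,b)\ge cV_n-O(1)$. So $V_n=O(Q_n)$.

Choose $r_0>0$ such that $\Gamma$ contains the ball of radius $2r_0$ around zero. If $|\gh_k|\le r_0$, then $\theta_k$ is interior to $\Theta$, and $\nabla\ell_{k+1}(\theta_k)=R_{k+1}Z_{k+1}$. As $b_k\ge c/k$, the point $(a_k+\eps R_{k+1}W_{k+1}/k,\ b_k)$ lies in $\Theta$ for a small fixed $\eps$. Evaluating $\ell_{k+1}$ there, and using the bound on $g_y''$, we get
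\[
Q_{k+1}-Q_k\ge(\eps-C\eps^2)R_{k+1}^2|W_{k+1}|^2/k\ge c|W_{k+1}|^2/k .
\]
If instead $|\gh_k|>r_0$, then $V_{k+1}-V_k\ge c|W_{k+1}|^2/k$. So $Q_n+V_n\ge c\sum_{m\le k<n}|W_{k+1}|^2/k$, and this sum is of order $\log n$.

\medskip\noindent\emph{Step 3: $Q_n+b_n=O(V_n)$.}
We first bound $a_n$. Lemma~\ref{lem:basic} and Step 2 give
\[
\sum_{i\le n}\min\{1,(a_n^\top W_i)^2\}\le CQ_n+2b_n^2\sum_{i\le n}X_i^2=O\{(1+b_n)^2Q_n\}.
\]
For large $n$ the left side is at least $cn\min(1,|a_n|^2)$, because the $W_i$ are bounded and $n^{-1}\sum_iW_iW_i^\top\to\Sigma$. Since $|a_n|\le Cb_n$, we have $|a_n|\le C(1+b_n)\min(1,|a_n|)$. Hence
\begin{equation}\label{eq:abound}
\sqrt n\,|a_n|=O\{(1+b_n)^2\sqrt{Q_n}\}.
\end{equation}

Next, there is a $t>0$ such that, for $i>m$ and all $v\in\reals^d$,
\begin{equation}\label{eq:mgf}
\E\big[\exp\{t\,g_{Y_i}(v^\top W_i)\}\mid\Falg_{i-1}\big]\le\exp(C|\gamma_i|^2).
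\end{equation}
Indeed, for $|v|\ge L$ the left side is at most $(1-c_0)e^{tC}+c_0e^{-tcL}$, by \eqref{eq:g} and \eqref{eq:wrongside}. Choose $L$ so that this expression has a negative derivative at $t=0$. It is then at most one for small $t$. For $|v|\le L$ we have $|g_{Y_i}(v^\top W_i)|\le C|v|$ and $g_{Y_i}(v^\top W_i)\le R_iv^\top W_i-c(v^\top W_i)^2$. Using $e^x\le1+x+x^2$ for $x\le1$, we bound the left side for small $t$ by
\[
1+t\,v^\top\mu(\gamma_i)-ct|v|^2+Ct^2|v|^2\le1+C|\mu(\gamma_i)|^2 .
\]
This proves \eqref{eq:mgf}.

Let $\pi(a)=\sum_{l\ge1}l^{-2}2^{ld}(1+2^l|a|)^{-d-1}$. This function is integrable on $\reals^d$, and keeping one term shows that
\[
\pi(a)\ge c\,n^{d/2}(\log n)^{-2}(1+\sqrt n|a|)^{-d-1}.
\]
By \eqref{eq:mgf} and Tonelli's theorem,
\[
e^{-CV_n}\int_\Theta\exp\{t\ell_n(\theta)+c_1b\}\,\pi(a)\,\dd a\,\dd b,\qquad n\ge m,
\]
is a non-negative supermartingale. For small $c_1>0$ it is finite at $n=m$, by Lemma~\ref{lem:basic}. It is therefore almost surely bounded.

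The set $\mathcal B_n=\{|a|\le n^{-1/2},\ 1\le b\le2\}$ lies in $\Theta$ for large $n$. We have $|U_n|\le C\sqrt{nV_n}+|M_n|$. So \eqref{eq:g} and \eqref{eq:signal} give $\ell_n\ge-O(V_n+\log\log n)$ on $\mathcal B_n$. By concavity, $\ell_n\ge Q_n/2-O(V_n+\log\log n)$ on $(\theta_n+\mathcal B_n)/2$. This is a subset of $\Theta$ of volume $cn^{-d/2}$, on which $b\ge b_n/2$. Restrict the integral to it, take logarithms and use \eqref{eq:abound}. The result is
\[
tQ_n+c_1b_n=O\{V_n+\log\log n+\log(1+b_n)+\log(1+Q_n)\}.
\]
By Step 2, the last three terms are $o(Q_n+b_n)$, which proves the claim.

\medskip\noindent\emph{Step 4: the exact order.}
We now know that $V_n\asymp Q_n$ and $b_n=O(Q_n)=O(\log^3n)$. By \eqref{eq:abound}, $b_k|\gh_k|=|a_k|\le k^{-2/5}$ for large $k$. Apply Lemma~\ref{lem:shell} to the range $N\le k<N^2$, with $v=0$ and $r=N^{2/5}$. This gives $Q_{N^2}-Q_N\le C\log N$. Summing over $N=2^{2^l}$ and using monotonicity, we get $Q_n=O(\log n)$. The bounds on $b_n$ and $a_n$ follow. Finally, $|\gb_n|^2\le V_n/n$, so
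\[
V_n\ge s_n\ge\sum_{i\le\sqrt n}|\gamma_i-\gb_n|^2\ge\tfrac12V_{\lfloor\sqrt n\rfloor}-V_n/\sqrt n .
\]
Hence $s_n\asymp\log n$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:local}}

\begin{proof}
For given $n$, put $\widetilde X_i=X_i-\gb_n^\top W_i$ and $\alpha_n=a_n+b_n\gb_n=b_n(\gb_n-\gamma_{n+1})$. Then $\theta_n^\top Z_i=\alpha_n^\top W_i+b_n\widetilde X_i$. By Proposition~\ref{prop:order},
\[
\sum_{i\le n}|\gamma_i|+|U_n|=O(\sqrt{n\log n}),\qquad\sum_{i\le n}\widetilde X_i^2=O(\log n),\qquad|\alpha_n|=O(n^{-1/2}\log^{5/2}n).
\]
Write $\omega_i=\omega(Y_i)$. Since $\E[\omega_iW_iW_i^\top\mid\Falg_{i-1}]=I+O(|\gamma_i|)$, we have
\begin{equation}\label{eq:moments}
\sum_{i\le n}\omega_iW_iW_i^\top=nI+O(\sqrt{n\log n}),\qquad\sum_{i\le n}\omega_iW_iX_i=P_n+O(\log n).
\end{equation}
In particular, $\sum_i\omega_iW_i\widetilde X_i=O(\log n)$. Next, $\sum_ie_i\gamma_i^\top$ and $M_n\gb_n^\top$ are both $o(\log n)$, and therefore
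\begin{equation}\label{eq:T}
T_n=\sum_{i\le n}\{\mu(\gamma_i)-\mu(\gb_n)\}(\gamma_i-\gb_n)^\top+o(\log n).
\end{equation}
Put $D_n=\sum_iR_i\widetilde X_i=\tr T_n+O(1)$. By \eqref{eq:monotone} and \eqref{eq:T}, $D_n\asymp\log n$.

\medskip\noindent\emph{Consistency.}
The direction $(-\gb_n,1)$ belongs to the cone $\Theta$, so the derivative of $\ell_n$ at $\theta_n$ in this direction is not positive. Expanding $g'_{Y_i}$, we find
\begin{align*}
0\ge\sum_{i\le n}\widetilde X_ig'_{Y_i}(\theta_n^\top Z_i)&=\sum_{i\le n}\widetilde X_i\big\{R_i-\omega_i\alpha_n^\top W_i+O(|\alpha_n|^2+b_n|\widetilde X_i|)\big\}\\
&=D_n+o(1)+O(b_n\log n).
\end{align*}
Hence $\liminf b_n>0$, and $\gh_n=-a_n/b_n=O(n^{-2/5})$. It follows that $\theta_n$ is interior to $\Theta$, and $\nabla\ell_n(\theta_n)=0$, for all large $n$. Since $\mu(\gamma)=A\gamma+o(|\gamma|)$, \eqref{eq:T} and the Cauchy--Schwarz inequality give $T_n=AS_n+o(\log n)$.

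\medskip\noindent\emph{The Hessian.}
We claim that, uniformly in $\delta=(\delta_a,\delta_b)$ and over $|a|\le n^{-1/3}$, $0\le b\le\log^2n$,
\begin{equation}\label{eq:hessian}
-\delta^\top\nabla^2\ell_n(\theta)\delta=\{1+o(1)\}\big(n|\delta_a+\delta_b\gb_n|^2+s_n\delta_b^2\big).
\end{equation}
With $\widetilde Z_i=(W_i^\top/\sqrt n,\widetilde X_i/\sqrt{s_n})^\top$, the claim is that $-\sum_ig''_{Y_i}(\theta^\top Z_i)\widetilde Z_i\widetilde Z_i^\top\to I$. As $\gamma_i\to0$, we have $\sum_i\omega_iX_i^2=V_n+o(\log n)$. Together with \eqref{eq:moments} and $s_n=V_n-n|\gb_n|^2$, this gives $\sum_i\omega_i\widetilde Z_i\widetilde Z_i^\top\to I$. Replacing $\omega_i$ by $-g''_{Y_i}(\theta^\top Z_i)$ changes the sum by at most
\[
C\sum_{i\le n}\min(1,|\theta^\top Z_i|)\,|\widetilde Z_i|^2 .
\]
For $i>\log^6n$ we have $|\theta^\top Z_i|=O(\log^{-2/5}n)$, while $\sum_i|\widetilde Z_i|^2=O(1)$. The indices $i\le\log^6n$ contribute $O(\log\log n/\log n)$, by Proposition~\ref{prop:order}. This proves \eqref{eq:hessian}.

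\medskip\noindent\emph{The three relations.}
Expand $\nabla\ell_n$ between $0$ and $\theta_n$. By \eqref{eq:hessian},
\[
\begin{pmatrix}\sqrt n\,\alpha_n\\ \sqrt{s_n}\,b_n\end{pmatrix}=\{I+o(1)\}\begin{pmatrix}U_n/\sqrt n\\ D_n/\sqrt{s_n}\end{pmatrix}.
\]
The vector on the right is $O(\sqrt{\log n})$. Hence $b_n=D_n/s_n+o(1)$, which is \eqref{eq:slope}. We also get $b_n=O(1)$ and $n|\alpha_n|^2=O(\log n)$, so that $\sum_i(\theta_n^\top Z_i)^2=O(\log n)$. The first $d$ likelihood equations and \eqref{eq:moments} now give
\[
0=U_n-\sum_{i\le n}\omega_iW_i(\alpha_n^\top W_i+b_n\widetilde X_i)+O(\log n)=U_n-n\alpha_n+O(\log n),
\]
which is \eqref{eq:intercept}.

For \eqref{eq:energy} we compute $Q_n$ in two ways. Expanding $\ell_n(0)=0$ around $\theta_n$ gives
\[
2Q_n=\{1+o(1)\}(n|\alpha_n|^2+b_n^2s_n)=|U_n|^2/n+b_n^2s_n+o(\log n).
\]
On the other hand, $\ell_n(\theta_{n-1})=Q_{n-1}$ and $\nabla\ell_n(\theta_{n-1})=R_nZ_n$ for large $n$. Applying \eqref{eq:hessian} between $\theta_{n-1}$ and $\theta_n$, we obtain
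\[
2(Q_n-Q_{n-1})=\{1+o(1)\}R_n^2\Big[\frac{|W_n|^2}n+\frac{\{(\gamma_n-\gb_n)^\top W_n\}^2}{s_n}\Big].
\]
By \eqref{eq:update}, the second term is at most $C(s_n-s_{n-1})/s_n$, and these bounds sum to $O(\log\log n)$. For the first term, $\E[R_i^2W_iW_i^\top\mid\Falg_{i-1}]\to K$ implies
\begin{equation}\label{eq:Klog}
\sum_{i\le n}R_i^2W_iW_i^\top/i=K\log n+o(\log n).
\end{equation}
So $2Q_n=\{\tr K+o(1)\}\log n$, and \eqref{eq:energy} follows.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:window}}

\begin{proof}
By \eqref{eq:update}, $|\gb_k-\gamma_{k+1}|^2\le2(s_{k+1}-s_k)$. Since $|\gamma_{k+1}|^2=V_{k+1}-V_k$, the first claim follows from \eqref{eq:intercept} and Proposition~\ref{prop:order}.

Write $\Delta_k=\zeta_{k+1}-\zeta_k=b\gamma_{k+1}-R_{k+1}W_{k+1}$, and sum the identity
\[
\frac{\zeta_{k+1}\zeta_{k+1}^\top}{k+1}-\frac{\zeta_k\zeta_k^\top}{k}=-\frac{\zeta_k\zeta_k^\top}{k(k+1)}+\frac{\zeta_k\Delta_k^\top+\Delta_k\zeta_k^\top}{k+1}+\frac{\Delta_k\Delta_k^\top}{k+1}
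\]
over $N\le k<n$. By \eqref{eq:Klog} and $\gamma_k\to0$, the last term contributes $K\log(n/N)+o(\log n)$.

In the middle term, insert the second line of \eqref{eq:zeta}. The part involving $e_{k+1}$ is a linear combination of the martingales $\sum_kP_ke_{k+1}^\top/(k+1)$ and $\sum_kU_ke_{k+1}^\top/(k+1)$ and their transposes. These do not depend on $b$, and have variation $O(\log n)$. So this part is $o(\log n)$, uniformly in $N$ and $b$. The part involving $o(|\gamma_{k+1}|)$ is $o(\log n)$ by the Cauchy--Schwarz inequality.

In what remains, replace $\zeta_k/k$ and $\zeta_k/(k+1)$ by $b\gamma_{k+1}$. With $\gamma=\gamma_{k+1}$, the $k$th term becomes
\[
-b^2\gamma\gamma^\top+b\gamma\gamma^\top(bI-A)+b(bI-A)\gamma\gamma^\top=-\mathcal L_b(\gamma\gamma^\top).
\]
By the first line of \eqref{eq:zeta}, the error made in this replacement is
\[
O\big\{|b_k-b|\,(|\gamma_{k+1}|^2+|\gb_k-\gamma_{k+1}|^2)\big\}+O(k^{-7/5}\log k).
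\]
The second part is summable, and the lemma follows.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:tuning}}

\begin{proof}
Fix a sample path on which the earlier results hold. By \eqref{eq:slope}, all limit points of $(b_n)$ lie in $[\lambda_1,\lambda_d]$. Put
\[
\Psi(b)=\frac1{\tr K}\sum_{j=1}^d\frac{bK_{jj}}{2\lambda_j-b},\qquad\beta_n=\Big(\frac{\tr K\,\log n}{s_n}\Big)^{1/2}.
\]
The function $\Psi$ is strictly increasing on $(0,2\lambda_1)$, and $\Psi(b_*)=1$. Call $n$ \emph{quiet} if $|P_n|^2+|U_n|^2\le n\sqrt{\log n}$. By \eqref{eq:energy}, we have $b_n\le\beta_n+o(1)$ in general, and $b_n=\beta_n+o(1)$ along the quiet times.

\medskip\noindent\emph{Step 1: a recursion along quiet times.}
Let $N<n\le N^2$ both be quiet, and apply Lemma~\ref{lem:window} with $b=b_N$. The two boundary terms are $o(\log N)$, and $\sum_{N<i\le n}\gamma_i\gamma_i^\top=S_n-S_N+o(\log N)$. The increments of $S_k$ are positive semidefinite, so \eqref{eq:slope} gives $|b_k-b_N|\le\lambda_d(s_n-s_N)/s_N+o(1)$ for $N\le k\le n$. The diagonal entries in the lemma therefore read
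\begin{equation}\label{eq:windowdiag}
b_N(2\lambda_j-b_N)(S_n-S_N)_{jj}=K_{jj}\log\frac nN+O\Big\{\frac{(s_n-s_N)^2}{\log N}\Big\}+o(\log N).
\end{equation}

By the first claim of Lemma~\ref{lem:window}, for each $\delta>0$ the interval $[N,N^{1+\delta}]$ contains a quiet time when $N$ is large. Given a small $\eps>0$, we can thus choose quiet times $N_k$ with $\log N_k\sim(1+\eps)^k$. Define $\rho_k\ge0$ by $s_{N_{k+1}}=(1+\eps\rho_k)s_{N_k}$. Then
\begin{equation}\label{eq:beta}
\frac{\beta^2_{N_{k+1}}}{\beta^2_{N_k}}=\frac{1+\eps+o(1)}{1+\eps\rho_k}.
\end{equation}
Suppose that $k$ is large and $\rho_k\le\eps^{-1/4}$. For $N=N_k$ and $n=N_{k+1}$, the right side of \eqref{eq:windowdiag} is then $\eps K_{jj}\{1+O(\sqrt\eps)\}\log N$, with an implied constant that does not depend on $\eps$. This is positive, which forces $b_{N_k}<2\lambda_1$. Solve for $(S_n-S_N)_{jj}$, sum over $j$, and use $b_N^2s_N\sim\tr K\log N$. We conclude that, for large $k$,
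\begin{equation}\label{eq:dichotomy}
\text{either}\quad\rho_k>\eps^{-1/4},\qquad\text{or}\quad b_{N_k}<2\lambda_1\ \text{ and }\ \rho_k=\Psi(b_{N_k})\{1+O(\sqrt\eps)\}.
\end{equation}

\medskip\noindent\emph{Step 2: $\limsup b_n\le b_*$.}
Fix $b_+\in(b_*,2\lambda_1)$, and take $\eps$ small. If $k$ is large and $b_{N_k}\ge b_+$, then both alternatives in \eqref{eq:dichotomy} put $\rho_k$ above a constant greater than one. By \eqref{eq:beta}, $\beta_{N_k}$ then falls by a fixed factor in the next step. In any case, $\beta_n\le\{\sqrt{1+\eps}+o(1)\}\beta_{N_k}$ for $N_k\le n\le N_{k+1}$. Hence $\limsup_k\beta_{N_k}\le\sqrt{1+\eps}\,b_+$ and $\limsup_n\beta_n\le(1+\eps)b_+$. Now let $\eps\downarrow0$ and $b_+\downarrow b_*$.

\medskip\noindent\emph{Step 3: all large times are quiet.}
Put $L_n=\sum_{i\le n}|\gamma_i|$, which tends to infinity. We have $U_n=AP_n+M_n+o(L_n)$, so \eqref{eq:intercept} becomes
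\begin{equation}\label{eq:Prec}
n\gamma_{n+1}=(I-A/b_n)P_n+o(L_n)+O(|M_n|+\log n).
\end{equation}
Choose $\nu_0$ and $\nu$ with $1-\lambda_1/b_*<\nu_0<\nu<1/2$. By Step 2, the diagonal matrix $I+(I-A/b_n)/n$ has norm at most $1+\nu_0/n$ for large $n$. Recall that $P_{n+1}=P_n+\gamma_{n+1}$ and $L_{n+1}=L_n+|\gamma_{n+1}|$. For a small fixed $\delta>0$, the quantity $E_n=|P_n|+\delta L_n$ therefore satisfies, for large $n$,
\[
n(E_{n+1}-E_n)\le(\nu_0+C\delta)|P_n|+o(L_n)+O(|M_n|+\log n)\le\nu E_n+O(|M_n|+\log n).
\]
Iterating, we get $E_n=O(B_n)$, where
\[
B_n=\sqrt n+|M_n|+n^\nu\sum_{k\le n}k^{-1-\nu}|M_k| .
\]
Since $\nu<1/2$, we have $B_n=O(\sqrt{n\log\log n})$ and $\E\,B_n\le C\sqrt n$. The bounds on $U_n$ and $\gh_n$ follow from the expression for $U_n$ above and from \eqref{eq:Prec}. In particular, every large $n$ is quiet.

\medskip\noindent\emph{Step 4: $\liminf b_n\ge b_*$.}
We first rule out the first alternative in \eqref{eq:dichotomy}. Suppose that it holds for a large $k$. Let $N=N_k$, and let $n\le N_{k+1}$ be the first time at which $s_n-s_N>\eps^{3/4}s_N$. This time is quiet by Step 3, and $s_n-s_N=\eps^{3/4}s_N+o(1)$. By Step 2, each $b_N(2\lambda_j-b_N)$ is bounded away from zero. So \eqref{eq:windowdiag} gives $\eps^{3/4}s_N=O(\eps\log N)$, with an implied constant that does not depend on $\eps$. For small $\eps$ this contradicts $s_N\asymp\log N$.

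Thus $\rho_k=\Psi(b_{N_k})\{1+O(\sqrt\eps)\}\le2$ for all large $k$. It follows that $\beta_n\ge\beta_{N_k}/\sqrt{1+2\eps}$ for $N_k\le n\le N_{k+1}$. Fix $b_-\in(0,b_*)$, and take $\eps$ small. If $b_{N_k}\le b_-$, then $\rho_k$ is below a constant less than one, and by \eqref{eq:beta}, $\beta_{N_k}$ grows by a fixed factor in the next step. Hence $\liminf\beta_n\ge b_-/(1+2\eps)$. Let $\eps\downarrow0$ and $b_-\uparrow b_*$. Since $b_n=\beta_n+o(1)$ by Step 3, the proof is complete.
\end{proof}

\end{document}
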